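# Widely separated replicas and optimal generalization in monotone deep networks on Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of fixed width and any fixed depth, trained on two high-dimensional Gaussian clusters. Flatness is measured by the replicated local entropy, the free entropy of many replicas surrounding a first-layer configuration. Suppose that the clusters are balanced, that the network is odd or its inputs are centered, and that the loss is strictly monotone in the first-layer fields. We prove that at large distance the local entropy orders configurations by the generalization error of their units, with a resolution that vanishes as the replicas approach orthogonality. This holds for all configurations at once, however they are chosen from the data. We also prove that the units of the barycenter of $y$ equilibrium replicas with mutual overlap $q$ become Bayes-optimal when $1/y\ll q\ll1$. Both results cover the error-counting loss at every positive temperature, and smooth non-convex losses with bounded derivatives down to zero temperature. Replica symmetry is not assumed. We also identify the limiting direction for unbalanced clusters. For smooth losses bounded below, we show that the large-distance limit is necessary.

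## I. Introduction

Wide flat minima are widely believed to generalize well [1]. Statistical physics has turned this belief into a measurable quantity, the local entropy [2], and into a way of targeting it: one couples several replicas of a network and predicts with their barycenter [3, 4]. The sharpest question is whether flatness leads to *optimal* generalization.

Baldassi, Malatesta, Negri and Zecchina [5] asked this question for Gaussian mixtures, where the optimum is known. Draw $v^\star\sim\mathcal N(0,I_N)$ and $P=\alpha N$ independent labels $\sigma^\mu$, equal to $1$ with probability $\rho\in(0,1)$ and to $-1$ otherwise. The patterns are
$$\xi^\mu\sim\mathcal N\big(\sigma^\mu v^\star/\sqrt N,\ \Delta I_N\big).$$
The case $\rho=1/2$ is called balanced. In that case, a linear classifier with a standard convex loss becomes Bayes-optimal under strong norm regularization [6].

Replica computations in [5] gave two further findings for a linear classifier. Among regularized minimizers of the mean squared error (MSE), those that generalize better have higher local entropy. Moreover, the barycenter of many orthogonal replicas trained with the MSE is Bayes-optimal. The authors left deeper architectures open, and they doubted that the benefit of wide separation would persist unchanged in non-convex landscapes.

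Here we prove versions of both findings for non-convex networks. Our networks output $\varphi_\theta(W\xi)$, where the first layer $W$ is a $K\times N$ matrix with unit rows $w_k$ and $K$ is fixed. The Borel function $\varphi_\theta:\mathbb R^K\to\mathbb R$ contains the biases, the activations and all further layers. Its parameters $\theta$ range over a finite set, for instance weights of finite precision. We consider two protocols.

* **(O)** Every $\varphi_\theta$ is odd and the inputs are used as they are. We set $x^\mu=\sigma^\mu\xi^\mu$.
* **(C)** The empirical mean $\bar\xi$ is subtracted from the inputs. We set $x^\mu=\sigma^\mu(\xi^\mu-\bar\xi)$.

For a single-pattern loss $\ell$, write $\ell_{\sigma,\theta}(h)=\ell(\sigma\varphi_\theta(\sigma h))$. The training loss, with the upper layers optimized, is
$$L(W)=\min_\theta\sum_{\mu=1}^P\ell_{\sigma^\mu,\theta}(Wx^\mu).$$
We treat two kinds of loss, at inverse temperature $\beta$. Each has an error exponent $\kappa$.

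* **(D)** Each $\ell_{\sigma,\theta}$ is $C^2$ with bounded first and second derivatives. Here $0<\beta\le\infty$ and $\kappa=1$.
* **(E)** The loss counts errors, $\ell(s)=\mathbb 1[s\le0]$, and each $\varphi_\theta$ is nondecreasing in every coordinate. Here $0<\beta<\infty$ and $\kappa=2/3$.

We call the model **strictly monotone** if every unit matters. In case (D) this means that all partial derivatives of the $\ell_{\sigma,\theta}$ are negative. In case (E) it means that, for every $\theta$ and $k$, the function $\ell_{+,\theta}$ is nonconstant on a positive-measure set of lines parallel to the $k$-th axis. Examples are:

* perceptrons with the logistic or error-counting loss;
* committee machines with the error-counting loss;
* tanh networks of any depth with positive weights above the first layer, with the logistic loss or with the MSE on a tanh output;
* two-layer ReLU networks with the error-counting loss, whose output weights have prescribed signs with both signs present. Here one reverses the rows that have negative output weight.

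The explicitly solvable linear MSE model lies outside (D), because its gradient is unbounded.

Earlier results on flatness are of a different kind. PAC-Bayes arguments give upper bounds on the test error [7]. For Hessian-based flatness there are counterexamples [8], as well as guarantees for the flattest interpolators under low label noise [9]. Recent replica computations treat coupled binary perceptrons at finite temperature [10] and Hessian spectra in tree committee machines [11]. The latter work finds that the link with generalization depends on the phase, and leaves open the comparison of minimizers within one landscape. A rigorous free energy formula is available for one spherical perceptron with a bounded continuous potential [12]. We are not aware of an earlier proof that coupled replicas reach the Bayes error in a non-convex network.

Our argument needs no free energy formula. Heuristically, it justifies the first term of an expansion at small magnetization, in the spirit of Plefka [13]. The key fact is that, once the pattern means are removed, replicas can be made orthogonal at no cost, even in a glassy phase. The analogous fact is known for spherical spin glasses without external field; see Subag [14], from whom we also take the improved concentration of many orthogonal replicas. We prove it by adapting Chatterjee's disorder chaos argument [15], which combines an interpolation of Latała's type [16] with log-convexity (see also [17]). The error-counting loss needs a further argument, which moves the weights while holding fixed the patterns near the decision boundary.

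Section II identifies the optimal direction. Section III treats the local entropy and Section IV the barycenter. The underlying estimates are proved in the appendices.

Throughout, "w.h.p." and $o(1)$ refer to $N\to\infty$ with all other parameters fixed. The positive constants $c,C,q_0$ depend on $\alpha,\Delta,\rho,K,\beta$ and the losses, but not on $q$, $y$ or $N$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise.

## II. Bayes-optimal directions

Let $\hat x$ be the direction of the Hebbian vector $\bar x=P^{-1}\sum_\mu\sigma^\mu\xi^\mu$. Given the training set, $v^\star$ is Gaussian with mean $\frac{\alpha}{\alpha+\Delta}\sqrt N\bar x$ and covariance $\frac{\Delta}{\alpha+\Delta}I_N$. Since $|\bar x|^2\to1+\Delta/\alpha$, any unit vector $u$ computed from the training set satisfies, in probability,
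$$\frac{u\cdot v^\star}{\sqrt N}=M_\alpha\,u\cdot\hat x+o(1),\qquad M_\alpha=\sqrt{\frac{\alpha}{\alpha+\Delta}}.\tag{1}$$
A unit with overlap $M=u\cdot v^\star/\sqrt N$ and bias $b$ has generalization error
$$\rho H\Big(\frac{M+b}{\sqrt\Delta}\Big)+(1-\rho)H\Big(\frac{M-b}{\sqrt\Delta}\Big),\tag{2}$$
where $H$ is the Gaussian tail function. The Bayes error is the minimum of (2) over $b$ at $M=M_\alpha$ [5, 6]. In the balanced case the optimal bias is zero, and the error of an unbiased unit is a decreasing function of $u\cdot\hat x$.

In both protocols we can write
$$x^\mu=\gamma_\mu d+\tilde x^\mu .$$
In (O), $d=\bar x$ and $\gamma_\mu=1$. In (C), $d=\bar\xi_+-\bar\xi_-$ is the difference of the class means, and $\gamma_\mu$ is the fraction of patterns with label $-\sigma^\mu$. We call *groups* the whole training set in (O) and the two classes in (C). The residuals $\tilde x^\mu$ sum to zero on each group and, given the labels, are independent of $d$.

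Put $e=d/|d|$, and let $U_\star$ be the configuration with all rows equal to $e$. In (O) we have $e=\hat x$. In (C) we have $|d|^2\to4+\Delta/(\alpha\rho(1-\rho))$ and $d\cdot v^\star/\sqrt N\to2$, so
$$e\cdot v^\star/\sqrt N\to M_{\alpha'},\qquad\alpha'=4\rho(1-\rho)\alpha .\tag{3}$$
Thus $e$ is asymptotically the Bayes-optimal direction in protocol (O) for every $\rho$, and in protocol (C) for balanced clusters.

## III. At large distance the local entropy increases with the overlap with the mean direction

Consider $y$ replicas $W^1,\dots,W^y$, with barycenter $\bar W=y^{-1}\sum_aW^a$. For a tolerance $0<\varepsilon\le1/y$, define
$$\mathcal R_\varepsilon=\big\{|w_k^a\cdot w_k^b-q|\le\varepsilon\ \text{ for all }k\text{ and }a\ne b\big\}.$$
For a configuration $U$ with unit rows $u_k$, the replicas that surround $U$ form the set
$$\mathcal R_\varepsilon(U)=\mathcal R_\varepsilon\cap\big\{|w_k^a\cdot u_k-\sqrt q|\le\varepsilon\ \text{ for all }a,k\big\}.$$
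Let $\pi$ be the uniform probability measure on configurations. The free entropy per replica of a set $A$, divided by $\beta$, is
$$\Psi(A)=\frac1{\beta yN}\ln\int_Ae^{-\beta\sum_aL(W^a)}\,d\pi^{\otimes y}.$$
At $\beta=\infty$, expressions of this form mean minus the infimum of the loss, with the same normalization.

The **replicated local entropy** of $U$ is $\Phi(U)=\Psi(\mathcal R_{1/y}(U))$. The distance used in [5] is $1-\sqrt q$, so large distance means small $q$. Subtracting the logarithm of the total volume would change $\Phi$ only by a constant.

We compare $\Phi$ with a function of $K$ real variables:
$$L(t;W)=\min_\theta\sum_\mu\ell_{\sigma^\mu,\theta}(\gamma_\mu t+W\tilde x^\mu),\qquad F(t)=\frac1{\beta N}\ln\int e^{-\beta L(t;W)}d\pi .$$
Let $f(t)$ be the expectation of $F(t)$ given the labels. Note that $L(W)=L(Wd;W)$.

**Theorem 1.** *Assume (O) or (C), and (D) or (E). Let $0<q\le q_0$ and $y\ge q^{-3}$. Then w.h.p.*
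$$\sup_U\big|\Phi(U)-f(\sqrt q\,Ud)\big|\le Cq^\kappa,\tag{4}$$
*and the following hold.*

*(a) If the model is strictly monotone, then for all $U,U'$ with $Ue\ge U'e$,*
$$\Phi(U)-\Phi(U')\ \ge\ c\sqrt q\sum_k(u_k-u_k')\cdot e-Cq^\kappa .$$
*In particular, every $U$ with $\Phi(U)\ge\Phi(U_\star)$ satisfies $u_k\cdot e\ge1-Cq^{\kappa-1/2}$ for all $k$.*

*(b) In case (D), without any monotonicity, the supremum of $\Phi$ is attained up to $Cq$ by a configuration whose rows are all $\pm e$.*

Since $\kappa>1/2$, the error in (4) is small compared with the signal, which is of order $\sqrt q$. The supremum includes configurations designed to overfit.

For example, take a strictly monotone perceptron on balanced clusters, and the outputs of any two learning algorithms. By (1), if their generalization errors differ by more than $Cq^{\kappa-1/2}$, then the better one has the higher local entropy. For a network, the same comparison applies unit by unit.

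The theorem rests on three estimates, proved in Appendices A–D.

**Proposition 1.** *Assume (O) or (C), and (D) or (E). Let $0<q\le q_0$, $y\ge1$ and $0<\varepsilon\le1/y$.*

*(i) Uniformly on a fixed bounded set, $F-f\to0$ in probability and $|f(t)-f(t')|\le C|t-t'|+o(1)$. If the model is strictly monotone and $t\ge t'$, then $f(t)-f(t')\ge c|t-t'|-o(1)$.*

*(ii) W.h.p., every Borel set $A\subset\mathcal R_\varepsilon$ satisfies $\Psi(A)\le\sup_Af(\bar Wd)+Cy^{-1/2}$.*

*(iii) W.h.p., $\Psi(\mathcal R_\varepsilon(U))\ge f(\sqrt q\,Ud)-Cq^\kappa$ for $U=U_\star$. If $y\ge q^{-3}$ and $\varepsilon=1/y$, this holds for all $U$ simultaneously.*

*Proof of Theorem 1.* On $\mathcal R_\varepsilon$ we have
$$|\bar w_k|^2\le q+2/y.\tag{5}$$
On $\mathcal R_{1/y}(U)$ it follows that $|\bar w_k-\sqrt q\,u_k|^2\le4/y$. Hence (i) and (ii) give the upper bound in (4), and (iii) gives the lower bound. Part (a) follows from (4) and (i).

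For (b), the function $-L(t;W)/N+C|t|^2$ is convex in $t$. Therefore so is $f(t)+C|t|^2$, and its maximum over the cube $|t_k|\le\sqrt q\,|d|$ is attained at a vertex. ∎

Both the large distance and the use of many replicas are needed. To state the second point, let $\Phi_{\rm FP}(U)$ be the Franz–Parisi free entropy, namely $\Psi(\mathcal R_q(U))$ with $y=1$.

**Theorem 2.** *Assume (O) or (C) and a strictly monotone model, and fix $0<q\le q_0$.*

*(a) Assume (D), with losses bounded below. There is $c_q>0$ such that, for every sufficiently large $y$, w.h.p. $\sup_U\Phi(U)\ge\Phi(U_\star)+c_q$ and every maximizer of $\Phi$ lies at distance at least $c_q$ from $U_\star$.*

*(b) Assume (D) or (E). W.h.p. there is a configuration $U$ with $Ue=0$ and $\Phi_{\rm FP}(U)\ge\Phi_{\rm FP}(U_\star)+c\sqrt q$.*

*Proof.* Part (a) is proved in Appendix E. For (b), monotonicity gives $\Phi_{\rm FP}(U_\star)\le F((\sqrt q+q)|d|\mathbf 1)$.

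Apply Proposition 1(iii) with $y=1$ and overlap $4q$. The set of $W$ with $|w_k\cdot e-2\sqrt q|\le q$ for all $k$ then has $\Psi\ge f(2\sqrt q|d|\mathbf 1)-Cq^\kappa$. Now draw the rows of $U$ independently and uniformly from the unit sphere of $e^\perp$. Each such $W$ belongs to $\mathcal R_q(U)$ with probability at least $e^{-CqN}$. By averaging, some $U$ has $\Phi_{\rm FP}(U)\ge f(2\sqrt q|d|\mathbf 1)-Cq^\kappa$. Proposition 1(i) concludes the proof. ∎

On balanced clusters, part (b) says that the single-replica entropy can prefer chance-level units to optimal ones. This is a statement at fixed temperature. The comparison in [5] tunes the temperature to a prescribed training error, so there is no conflict.

## IV. Widely separated replicas find the mean direction in non-convex landscapes

We now remove the reference configuration. The replicas see only the loss and the constraint on their mutual angles.

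**Theorem 3.** *Assume (O) or (C), (D) or (E), and a strictly monotone model. Let $0<q\le q_0$, $y\ge1$ and $0<\varepsilon\le1/y$. W.h.p., the Gibbs measure proportional to $e^{-\beta\sum_aL(W^a)}d\pi^{\otimes y}$ on $\mathcal R_\varepsilon$ gives all but exponentially small mass to the replicas satisfying*
$$\bar w_k\cdot e\ \ge\ \Big[1-C\big(q^{\kappa-1/2}+(qy)^{-1/2}\big)\Big]\,|\bar w_k|\qquad\text{for all }k.\tag{6}$$
*In case (D) with $\beta=\infty$, every global minimizer on $\mathcal R_\varepsilon$ satisfies (6).*

*Proof.* Put $s=q^\kappa+y^{-1/2}$ and $t_\star=\sqrt q|d|\mathbf 1$. Proposition 1(iii) gives $\Psi(\mathcal R_\varepsilon)\ge f(t_\star)-Cs$.

Let $A\subset\mathcal R_\varepsilon$ be the set where $\bar w_k\cdot e\le\sqrt q-C_1s$ for some $k$. By (5), every coordinate of $\bar We$ is at most $\sqrt q+\sqrt{2/y}$. Parts (i) and (ii) therefore give
$$\Psi(A)\le f(t_\star)+Cs-cC_1s .$$
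For a large constant $C_1$, this is at most $\Psi(\mathcal R_\varepsilon)-s$. So $A$ has exponentially small Gibbs mass, and at $\beta=\infty$ it contains no minimizer. Outside $A$, (6) follows from (5). ∎

Now let $q\to0$ and $qy\to\infty$, after $N\to\infty$.

**Balanced clusters.** In either protocol, each first-layer unit of the barycenter becomes a Bayes-optimal classifier. In protocol (O), suppose also that $\varphi_\theta>0$ on the open positive orthant, as for committee machines and the bias-free tanh networks above. On a test point, all $K$ fields have the sign of $e\cdot\xi$ with probability tending to one. Hence *the whole barycenter network attains the Bayes error*. By contrast, the units of a typical single replica have overlap $O(\sqrt q)$ with $e$, by (A3) below, so they perform at chance level in the limit.

**Unbalanced clusters.** In protocol (O) the units still converge to the optimal direction, and choosing their bias afterwards gives the Bayes error. In protocol (C), equation (3) shows that even with the best bias they attain only the Bayes error of a training set smaller by the factor $4\rho(1-\rho)$. This factor does not depend on the loss, the depth or the temperature. For $\alpha=0.7$, $\Delta=1$ and $\rho=0.2$, the error is about $0.180$, against the optimal $0.168$.

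## V. Conclusions

On balanced Gaussian mixtures, the replicated local entropy at large distance selects the Bayes-optimal direction in every strictly monotone model considered here. Widely separated replicas recover that direction through their barycenter. Neither conclusion depends on convexity or on the structure of the glassy phase.

The results concern Gibbs measures and global minimizers, and they do not show that replicated gradient descent reaches them. The width is fixed, only first layers are coupled, and exactly orthogonal replicas ($q=0$) are not covered. For non-monotone smooth networks we have proved the uniform law (4) and Theorem 1(b), but not optimality of the network's decision.

## Appendix A: The system with centered patterns

We condition on the labels and on $d$. W.h.p. each group has at least $cN$ patterns, and $\gamma_\mu,|d|\in[c,C]$. After rescaling we may take $\Delta=1$. The residuals are then the rows $\tilde g^\mu$ of a matrix $\tilde G$, obtained from a standard Gaussian $P\times N$ matrix $G$ by subtracting the group means.

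We use three standard facts [18].

* Outside an event of exponentially small probability, $\|G\|_{\rm op}\le C\sqrt N$.
* An $a$-Lipschitz function of $G$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2a^2}$.
* A standard Gaussian $n\times N$ matrix with $n\le N$ has least singular value at least $\sqrt N-\sqrt n-s$, with probability at least $1-e^{-s^2/2}$.

For parts (i) and (iii) it is enough to treat a single $\theta$. Indeed $F=\max_\theta F_\theta+O(1/N)$, the claims in (i) pass to finite maxima, and in (iii) all replicas may use the $\theta$ that maximizes $f_\theta$. We write $\ell_\mu$ for the loss of pattern $\mu$. It depends only on the group of $\mu$.

### 1. Proof of Proposition 1(i)

In case (D), $L(t;W)$ is $CN$-Lipschitz in $t$ and $C\sqrt N$-Lipschitz in $G$. This gives the first two claims. Moreover $|\tilde GW^{\top}|^2\le CN$ for all $W$, so at least half of the fields lie in a fixed ball. In a strictly monotone model the partial derivatives of the losses are at most $-c$ there, which gives the last claim.

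In case (E), the Gibbs density with respect to $\pi$ is at most $e^{\beta P}$. If $WW^{\top}$ has an eigenvalue below $c_1$, then some row is within $\sqrt{Kc_1}$ of the span of the others. For a small constant $c_1$ this has $\pi$-probability at most $e^{-\beta P-N}$. Hence
$$WW^{\top}\succeq c_1I\quad\text{outside a set of Gibbs mass }e^{-N}.\tag{A1}$$

We next bound the law of one field $W\tilde g^\mu$ under the disorder-averaged Gibbs measure $\mathbb E\langle\cdot\rangle$. Pick another pattern $\nu$ in the same group. Deleting the losses of $\mu$ and $\nu$ changes the Gibbs density by a factor between $e^{-2\beta}$ and $e^{2\beta}$. After the deletion, $\tilde g^\mu-\tilde g^\nu$ is independent of the pair formed by $W$ and $\tilde g^\mu+\tilde g^\nu$.

Conditionally on that pair, $W\tilde g^\mu$ is thus Gaussian with covariance $WW^{\top}/2$. Its mean has bounded second moment, by exchangeability and the operator norm bound. With (A1), the law of $W\tilde g^\mu$ therefore has two properties:

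* it dominates a positive multiple of Lebesgue measure on each fixed ball;
* it gives mass at most $Cs+o(1)$ to any set that meets every line in a given direction in length at most $s$.

Let $t'$ be obtained from $t$ by adding $s\in(0,1]$ to coordinate $k$, and put $D=L(t;W)-L(t';W)$. Jensen's inequality gives
$$N^{-1}\mathbb E\langle D\rangle_t\le f(t')-f(t)\le N^{-1}\mathbb E\langle D\rangle_{t'} .$$
Pattern $\mu$ contributes to $D$ when its field lies in a set that meets each line in direction $k$ in length at most $s$. In a strictly monotone model, and for the group containing the positive labels, this set has volume at least $cs$ inside a fixed ball. This proves both increment bounds.

For concentration, let $\zeta$ have a smooth density supported in $[1,2]^K$, and set $\ell^\omega_\mu(h)=\mathbb E\,\ell_\mu(h-\omega\zeta)$. This function has bounded derivatives of every order, is $C/\omega$-Lipschitz, and satisfies
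$$\ell_\mu(h-\omega\mathbf 1)\le\ell_\mu^\omega(h)\le\ell_\mu(h-2\omega\mathbf 1).\tag{A2}$$
The corresponding $F^\omega$ concentrates, and $F(t-C\omega\mathbf 1)\le F^\omega(t)\le F(t)$. Letting $\omega\to0$ after $N\to\infty$ shows that $F(t)-f(t)\to0$. Monotonicity in $t$ makes the convergence uniform. ∎

### 2. Proof of Proposition 1(ii)

On $\mathcal R_\varepsilon$, the Gram matrix of $(w_k^a)_{a\le y}$ differs from $(1-q)I+q\mathbf 1\mathbf 1^{\top}$ by at most $1$ in operator norm. Subtracting the barycenter removes the rank-one term. So, for every unit vector $n$,
$$\sum_a\big((w_k^a-\bar w_k)\cdot n\big)^2\le2.\tag{A3}$$

Divide the range of $Wd$ into cubes of side $y^{-1/2}$. If $Wd$ lies in the cube with upper corner $t$, then $L(W)\ge L(t;W)-CNy^{-1/2}$. This follows from the Lipschitz bound in (D) and from monotonicity in (E).

The number of ways to assign cubes to the replicas is bounded as $N\to\infty$. For each assignment $(t^a)$ that meets $A$, we drop all constraints from the integral. This gives
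$$\Psi(A)\le\max_{(t^a)}\frac1y\sum_aF(t^a)+Cy^{-1/2}+o(1).$$
For a point of $A$ with that assignment, (A3) gives $y^{-1}\sum_a|t^a-\bar Wd|\le Cy^{-1/2}$. Now apply (i). ∎

## Appendix B: Orthogonal replicas cost no free entropy

Partition the patterns into blocks, and let $\Pi$ be the projection of $\mathbb R^P$ that subtracts the block means. Write $G'=\Pi G$, with rows $g'^\mu$. Let
$$\mathcal H(W)=\sum_\mu\psi_\mu(Wg'^\mu),$$
where $\psi_\mu$ depends only on the block of $\mu$ and is $C^2$ with bounded first and second derivatives.

For a subspace $\mathcal V$, let $\mathcal O(\mathcal V,\varepsilon')$ be the set of $(Z^1,\dots,Z^y)$ such that $|z_k^a\cdot z_k^b|\le\varepsilon'$ for $a\ne b$, and every row has projection of norm at most $\varepsilon'$ on $\mathcal V$.

**Lemma 1.** *Fix $y$ and $\varepsilon'>0$. Let $\mathcal V$ have bounded dimension and be independent of $G'$. Then w.h.p.*
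$$\frac1{yN}\ln\int_{\mathcal O(\mathcal V,\varepsilon')}e^{\sum_a\mathcal H(Z^a)}d\pi^{\otimes y}\ \ge\ \frac1N\mathbb E\ln\int e^{\mathcal H}d\pi-o(1).$$
*The estimate is uniform over partitions, potentials and subspaces with given bounds on the derivatives and the dimension.*

*Proof.* In this proof the constants may depend on the derivative bounds.

Let $G^1,G^2$ be standard Gaussian matrices with entrywise correlation $\tau$. Let $W,W^\circ$ be independent samples from the Gibbs measure of $G^1$, and $V,V^\circ$ from that of $G^2$. Define $\Gamma(W)$ by applying $\Pi$ to the $P\times K$ matrix with rows $\nabla\psi_\mu(Wg'^\mu)$, using the disorder from which $W$ was sampled. Its entries are bounded, and $\nabla_G\mathcal H(W)=\Gamma(W)W$. Set
$$R=WV^{\top},\qquad\hat R=\frac{\Gamma(W)^{\top}\Gamma(V)}N,\qquad Q=N\big(|R|^2+|\hat R|^2\big),\qquad\chi(\tau,\lambda)=\mathbb E\langle e^{\lambda Q}\rangle .$$

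*Independent disorders.* At $\tau=0$, rotation invariance makes each $\sqrt NR_{kl}$ sub-Gaussian. The law of $\Gamma(W)$ is invariant under permutations within blocks. Under a uniform such permutation, $N\hat R_{kl}$ has mean zero, because $\Gamma$ sums to zero on each block. A transposition changes it by at most $C$. Exposing the permutation one entry at a time, Azuma's inequality shows that $\sqrt N\hat R_{kl}$ is also sub-Gaussian. By Hölder's inequality, $\chi(0,\lambda_0)\le C$ for some constant $\lambda_0\in(0,1]$.

*Small correlation.* Let $\nabla_i$ be the gradient in $G^i$. Gaussian integration by parts gives $\partial_\tau\chi=\mathbb E\,\nabla_1\!\cdot\!\nabla_2\langle e^{\lambda Q}\rangle$, that is,
$$\partial_\tau\chi=\mathbb E\big\langle e^{\lambda Q}\,[\lambda\,\nabla_1\!\cdot\!\nabla_2Q+X_1\cdot X_2]\big\rangle,\tag{B1}$$
where $X_1=\lambda\nabla_1Q+\Gamma(W)W-\Gamma(W^\circ)W^\circ$, and $X_2$ is defined likewise from $V,V^\circ$.

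For $P\times K$ matrices $A,A'$ we have
$$|(AW)\cdot(A'V)|\le|A^{\top}A'|\,|WV^{\top}|.\tag{B2}$$
Direct differentiation gives $\nabla_1\hat R_{kl}=AW$ with $|A|\le CN^{-1/2}$, and similarly for $\nabla_2$. It also gives
$$\nabla_1\!\cdot\!\nabla_2\hat R_{kl}=\frac1N\sum_{i,j}R_{ij}\,\mathrm{tr}\big(\Pi D^1_{ki}\Pi D^2_{lj}\big)=O(|R|),$$
where the $D$'s are diagonal matrices of second derivatives of the potentials. Consequently $\nabla_1Q=AW$ with $|A|\le C\sqrt N|\hat R|$, similarly for $\nabla_2Q$, and $|\nabla_1\!\cdot\!\nabla_2Q|\le C(1+Q)$.

By (B2), for $\lambda\in[0,1]$ the bracket in (B1) is at most $C(1+\sum Q')$. Here $Q'$ runs over the values of $Q$ on the four pairs in $\{W,W^\circ\}\times\{V,V^\circ\}$. Each $Q'$ has the same law as $Q$, so the rearrangement inequality gives $\mathbb E\langle Q'e^{\lambda Q}\rangle\le\partial_\lambda\chi$. Therefore
$$\partial_\tau\chi\le C_2(\chi+\partial_\lambda\chi)$$
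for some $C_2\ge1$. It follows that $e^{-C_2\tau}\chi(\tau,\lambda_0-C_2\tau)$ is nonincreasing while $\lambda_0-C_2\tau\ge0$. At $\tau_0=\lambda_0/(2C_2)$ we obtain $\mathbb E\langle|R|^2\rangle\le C/N$.

*Any correlation below one.* Expand the matrix $\langle W^{\top}W\rangle$ in Hermite polynomials of the disorder. This gives $\mathbb E\langle|R|^2\rangle=\sum_{j\ge0}a_j\tau^j$, with $a_j\ge0$ and $\sum_ja_j\le K^2$. For $\tau=\tau_0^s$ with $0<s<1$, Hölder's inequality yields
$$\mathbb E\langle|R|^2\rangle\le(C/N)^sK^{2(1-s)}\to0.\tag{B3}$$

*Conclusion.* Let $G^a=\sqrt\tau\,G+\sqrt{1-\tau}\,\hat G^a$ for $a\le y$, with fresh independent Gaussian matrices $\hat G^a$. Sample $Z^a$ independently from the Gibbs measure of $G^a$. By (B3) the samples are asymptotically orthogonal. By rotation invariance each row is uniform on the sphere and independent of $\mathcal V$. So w.h.p. the product Gibbs measure gives $\mathcal O(\mathcal V,\varepsilon')$ mass at least $1/2$.

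Each of the $y$ free entropies concentrates around the same mean. Finally, replacing $G^a$ by $G$ changes $\mathcal H$ uniformly by at most $C\sqrt N\|G^a-G\|_{\rm op}\le CN\sqrt{1-\tau}$. Let $N\to\infty$ and then $\tau\to1$. ∎

## Appendix C: Small random shifts of the fields

Let $\beta<\infty$ and $\eta=q^{2/3}$. Put $\hat\ell_\mu=\ell_\mu$ in case (D) and $\hat\ell_\mu=\ell^\eta_\mu$ in case (E).

Split each group into $J\ge q^{-4}$ blocks whose sizes differ by at most one, and define $G'$ as in Appendix B. Let $m'=(m'_\mu)\in\mathbb R^{P\times K}$ be constant on blocks. Its block values are independent of one another and of $G$. They have mean zero, second moment at most $C$, and norm at most $2q^{-2}$.

**Lemma 2.** *Uniformly over such $m'$ and over $t$ in a fixed bounded set,*
$$\frac1{\beta N}\mathbb E\ln\int e^{-\beta\sum_\mu\hat\ell_\mu(\gamma_\mu t+\sqrt q\,m'_\mu+Wg'^\mu)}d\pi\ \ge\ f(t)-Cq^\kappa-o(1).$$

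*Proof.* Under the averaged Gibbs measure of $L(t;\cdot)$, the fields $W\tilde g^\mu$ are exchangeable within groups and sum to zero there. They are therefore nonpositively correlated, and their second moments are bounded. Estimating the block means gives
$$\mathbb E\big\langle|(\tilde G-G')W^{\top}|^2\big\rangle\le CJ=o(N).\tag{C1}$$

In case (D), apply Jensen's inequality with respect to this Gibbs measure. By (C1), replacing $G'$ by $\tilde G$ costs $o(1)$. In the Taylor expansion in $\sqrt q\,m'$, the linear term has mean zero and the remainder contributes at most $Cq$. This proves the lemma, with a constant independent of $\beta$.

In case (E), the same comparison would create order $\sqrt qN$ new errors. We avoid this by moving the weights.

*Step 1: a noisy copy of the weights.* Represent $W$ by normalizing the rows of a matrix $Y$ with independent $\mathcal N(0,1/N)$ entries. Let $Y'=Y+\delta\,\Xi$, where $\Xi$ is an independent copy of $Y$ and $\delta=q^{1/6}$.

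Choose $t_0=t-C\eta\mathbf 1$ so that $\gamma_\mu t\ge\gamma_\mu t_0+3\eta\mathbf 1$, and put $h_\mu=\gamma_\mu t_0+W\tilde g^\mu$. Tilt the law of $(Y,\Xi)$ by $e^{-\beta L(t_0;W)}$. Probabilities below refer to this tilted law, averaged over the disorder. The matrix $\Xi$ and the row norms of $Y$ keep their original laws and are independent of $(W,G)$.

Define the boundary layer
$$\partial_\mu(r)=\{h:\ell_\mu(h-r\mathbf 1)\ne\ell_\mu(h+r\mathbf 1)\}.$$
It meets each line parallel to $\mathbf 1$ in length at most $2r\sqrt K$. Around any point outside it, $\ell_\mu$ is constant on the sup-norm ball of radius $r$. Set
$$S=\{\mu:\gamma_\mu t_0+Y'\tilde g^\mu\in\partial_\mu(2r)\},\qquad S_0=\{\mu:|(Y'-W)\tilde g^\mu|_\infty>r\}.$$
For a constant $r$, the operator norm bound gives $|S_0|\le C\delta^2N$ w.h.p. The fourth moment of $\Xi\tilde g^\mu$ gives $\mathbb E|S_0|\le C\delta^4N+o(N)$.

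*Step 2: the patterns in $S$ are well conditioned.* We claim that, for a small constant $r$, w.h.p.
$$G'_SG_S'^{\top}\succeq\tfrac N8I,\tag{C2}$$
where $G'_S$ consists of the rows indexed by $S$.

Fix a small constant $c_0$. Take $W$ with $WW^{\top}\succeq c_1I$, and any set of $n=\lceil c_0N\rceil$ patterns. This set contains at most half of each group, so its fields have joint covariance at least $c_1I/2$. They all lie in their layers $\partial_\mu(3r)$ with probability at most $(Cr)^n$.

Thus the averaged Gibbs probability that $n$ or more of the $h_\mu$ lie in these layers is at most $e^{\beta P}2^P(Cr)^n+e^{-N}$. This tends to zero for small $r$. Every $\mu\in S\setminus S_0$ has $h_\mu\in\partial_\mu(3r)$, so $|S|\le2c_0N$ w.h.p. when $q_0$ is small. By exchangeability, $S$ then contains at most half of each block w.h.p.

For a deterministic set $S$ with these two properties, $\Pi_{SS}\succeq I/2$, and $G'_S$ has the law of $\Pi_{SS}^{1/2}$ times a standard Gaussian matrix. So (C2) fails with probability at most $e^{-N/32}$. For small $c_0$ there are at most $e^{N/64}$ such sets, which proves the claim.

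*Step 3: the translation.* When (C2) holds, put
$$T=-\sqrt q\,m_S'^{\top}(G'_SG_S'^{\top})^{-1}G'_S ,$$
so that $Tg'^\mu=-\sqrt q\,m'_\mu$ for $\mu\in S$. Otherwise put $T=0$. The matrix $T$ depends only on $(Y',G,m')$ and is linear in $m'$.

We have $|T|^2\le8q|m'|^2/N$. Since $J\ge q^{-4}$, it follows that $\mathbb E|T|^4\le Cq^2$. Also, for the $k$-th rows,
$$Y_k\cdot T_k=\sqrt q\sum_\mu m'_{\mu k}v_\mu,\qquad|v|^2\le8|Y_k|^2/N,$$
with $v$ independent of $m'$. Independence of the block values gives $\mathbb E(Y_k\cdot T_k)^2\le Cq/J$. Let $W^+$ be obtained by normalizing the rows of $Y+T$. These estimates imply
$$\mathbb E|W^+-Y-T|^2\le Cq^2+o(1).\tag{C3}$$

Under the untilted law and given $Y'$, the matrix $Y$ is Gaussian with mean $Y'/(1+\delta^2)$ and entrywise variance $s^2=\delta^2/((1+\delta^2)N)$. Substituting $Y+T$ for $Y$ in the integral of the lemma therefore introduces the factor
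$$\exp\Big(-\frac{T\cdot(Y-Y'/(1+\delta^2))}{s^2}-\frac{|T|^2}{2s^2}\Big).$$
Now apply Jensen's inequality under the tilted law. The term linear in $T$ has mean zero. So the left side of the lemma is at least
$$f(t_0)-\frac{Cq}{\delta^2}-\frac1N\mathbb E\sum_\mu\big[\hat\ell_\mu(h^+_\mu)-\ell_\mu(h_\mu)\big],\tag{C4}$$
where $h_\mu^+=\gamma_\mu t+\sqrt q\,m'_\mu+W^+g'^\mu$.

*Step 4: counting the new errors.* The losses are bounded, so we may discard events of probability $o(1)$. Assume (C2) and the operator norm bound. Put
$$h'_\mu=h_\mu+\sqrt q\,m'_\mu+Tg'^\mu,\qquad D_\mu=(W^+-T)g'^\mu-W\tilde g^\mu .$$
Then $h_\mu^+-2\eta\mathbf 1\ge h'_\mu+\eta\mathbf 1+D_\mu$. By (A2), $\hat\ell_\mu(h_\mu^+)\le\ell_\mu(h'_\mu)$ unless $|D_\mu|>\eta$.

For $\mu\in S$ we have $h'_\mu=h_\mu$. For $\mu\notin S\cup S_0$ we have $\ell_\mu(h'_\mu)=\ell_\mu(h_\mu)$ unless $|h'_\mu-h_\mu|>r$. The sum in (C4) is therefore at most
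$$|D|^2/\eta^2+|h'-h|^2/r^2+|S_0|.$$
By (C1) and (C3), $\mathbb E|D|^2\le Cq^2N+o(N)$. Also $\mathbb E|h'-h|^2\le CqN$. Since $f(t_0)\ge f(t)-C\eta-o(1)$, the total cost is at most
$$C\big(\eta+q/\delta^2+q^2/\eta^2+q+\delta^4\big)+o(1)\le Cq^{2/3}+o(1).\qquad∎$$

## Appendix D: Surrounding a configuration with replicas

We prove Proposition 1(iii), first for $\beta<\infty$. Fix $U$ independent of $G$, and put $t=\sqrt q\,Ud$.

*Step 1: construction.* Let $\mathcal V$ be the span of $e$ and the rows of $U$. Let $G^\circ$ agree with $G$ on $\mathcal V^\perp$ and be resampled on $\mathcal V$. Then $m=\tilde GU^{\top}$ is independent of $G^\circ$ and sums to zero on each group. On the operator norm event, $|m|^2\le CN$.

Put $\varepsilon'=c\min(\varepsilon,q)$ and $\mathcal O=\mathcal O(\mathcal V,\varepsilon')$. For $(Z^a)\in\mathcal O$, transform the $k$-th row of each replica by
$$z=su_k+\sqrt{1-s^2}\,z_\perp\ \longmapsto\ w=(s+\sqrt q)u_k+\sqrt{1-(s+\sqrt q)^2}\,z_\perp ,$$
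where $z_\perp$ is a unit vector orthogonal to $u_k$. Then $w=\sqrt q\,u_k+\sqrt{1-q}\,z+O(\varepsilon')$, so the image lies in $\mathcal R_\varepsilon(U)$. The coordinate $s$ has density proportional to $(1-s^2)^{(N-3)/2}$. Hence this injective map has Jacobian at least $e^{-CqyN}$.

When $G$ and $G^\circ$ satisfy the operator norm bound, the array of fields $W^ax^\mu$ is within $Cq\sqrt N$ in norm of the array $\gamma_\mu t+\sqrt q\,m_\mu+Z^a\tilde g^{\circ\mu}$. We use the Lipschitz bound in (D), and (A2) with Chebyshev's inequality in (E), to obtain
$$\Psi(\mathcal R_\varepsilon(U))\ge\Lambda(m,G^\circ)-Cq^\kappa,\tag{D1}$$
where
$$\Lambda(m,G^\circ)=\frac1{\beta yN}\ln\int_{\mathcal O}e^{-\beta\sum_{a,\mu}\hat\ell_\mu(\gamma_\mu t+\sqrt q\,m_\mu+Z^a\tilde g^{\circ\mu})}d\pi^{\otimes y}.$$

*Step 2: concentration.* Let $\mathsf L$ be the Lipschitz constant of the $\hat\ell_\mu$. It is at most $C$ in (D) and $Cq^{-2/3}$ in (E). On $\mathcal O$, the Gram matrix of $(z^a_k)_a$ has norm at most $2$. So for any vectors $p^a\in\mathbb R^P$,
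$$\Big|\sum_ap^a(z_k^a)^{\top}\Big|^2\le2\sum_a|p^a|^2 .$$
It follows that $\Lambda$ is $C\mathsf L/\sqrt{yN}$-Lipschitz in $G^\circ$. Write $\bar\Lambda(m)$ for its mean over $G^\circ$. In both cases,
$$\mathbb P\big(\Lambda<\bar\Lambda(m)-q^\kappa\,\big|\,m\big)\le2e^{-cyq^{8/3}N}.\tag{D2}$$

*Step 3: the mean.* The function $\bar\Lambda$ is invariant under permutations within groups. It changes by at most $\mathsf L\sqrt q\,N^{-1}\sum_\mu|m_\mu-m'_\mu|$ when $m$ is replaced by $m'$.

Set to zero the rows of $m$ with norm above $q^{-2}$, and recenter each group. The total change in the rows is at most $Cq^2N$. For each group, call the resulting empirical law $\nu$.

Split the group into $J$ blocks as in Appendix C, and give each block an independent value drawn from $\nu$. This defines $m'$. Empirical measures converge in expected Wasserstein-1 distance, uniformly over laws on a fixed ball. So for a large $J=J(q)\ge q^{-4}$, we can match the rows of $m'$ to those of $m$ within groups at expected total cost $Cq^2N$. Thus
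$$\bar\Lambda(m)\ge\mathbb E\,\bar\Lambda(m')-Cq .$$

Given $m'$, the potentials $-\beta\hat\ell_\mu(\gamma_\mu t+\sqrt q\,m'_\mu+\cdot)$ are constant on blocks. The matrix $\tilde G^\circ-\Pi G^\circ$ has rank at most $2J$ and is independent of $\Pi G^\circ$. Add its row space to $\mathcal V$ and reduce the tolerance to $\varepsilon''\le\varepsilon'$, which only shrinks $\mathcal O$. On the smaller set, replacing $\tilde G^\circ$ by $\Pi G^\circ$ costs at most $C\mathsf L\varepsilon''$.

We apply Lemma 1, use the concentration of $\Lambda$ to pass to its mean, and let $\varepsilon''\to0$. Lemma 2 then gives
$$\bar\Lambda(m)\ge f(t)-Cq^\kappa-o(1),\tag{D3}$$
uniformly over $U$ and over group-centered $m$ with $|m|^2\le CN$.

Equations (D1)–(D3) prove the lower bound for each fixed $U$. This includes $U_\star$, since we have conditioned on $d$.

*Step 4: all configurations at once.* Given $G$ with $\|G\|_{\rm op}\le C\sqrt N$, the matrix $G^\circ$ satisfies a similar bound with probability at least $1/2$. So for large $N$, the probability that $G$ satisfies its norm bound while the lower bound fails at a given $U$ is at most $4e^{-cyq^{8/3}N}$.

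Take a net of at most $(Cy)^{KN}$ configurations, with mesh $1/(2y)$ in each row. If $U'$ is a net point close to $U$, then $\mathcal R_{1/(2y)}(U')\subset\mathcal R_{1/y}(U)$. For $y\ge q^{-3}$ and small $q_0$,
$$cyq^{8/3}\ge cy^{1/9}>2K\ln(Cy).$$
A union bound and Proposition 1(i) give the uniform statement.

*Step 5: zero temperature.* In case (D), all the constants above are uniform over $\beta\ge1$. The value of $\Psi$ at $\beta=\infty$ is at least its value at any finite $\beta$. Integrating over a ball of radius $q$ around a minimizer gives
$$f_\beta\ge f_\infty-Cq-C\beta^{-1}\ln(1/q).$$
The result at $\beta=q^{-2}$ therefore implies the result at $\beta=\infty$. ∎

## Appendix E: The maximizer at a fixed distance

We prove Theorem 2(a). The idea is to tilt $e$ away from the patterns that it classifies with a very large margin. We fix the values of $\theta$ used by the replicas. There are finitely many choices, and the tilt and the constants below are the same for all of them.

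Condition on $\tilde Ge$ and choose a group $I$. For a large number $M$, let $A=\{\mu\in I:\tilde g^\mu\cdot e>M\}$. Then $|A|/N\to p$ for some $p=p(M)>0$.

Use $A$, $I\setminus A$ and the other group, if any, as blocks. Let $g'^\mu$ be the block-centered projections of the residuals on $e^\perp$. Let $n\in e^\perp$ be the direction of the projected mean over $I\setminus A$ minus the projected mean over $A$. It is uniform and independent of the $g'^\mu$, and
$$\tilde g^\mu=(\tilde g^\mu\cdot e)e+a_\mu n+g'^\mu .$$
W.h.p. we have $c\sqrt p\le a_\mu\le C\sqrt p$ on $I\setminus A$, $|a_\mu|\le C/\sqrt p$ on $A$, and $a_\mu=0$ elsewhere.

Put $h_\mu=W(x^\mu-a_\mu n)$ and
$$L_0(W)=\sum_{\mu\notin A}\ell_\mu(h_\mu)+\sum_{\mu\in A}\inf\ell_\mu .$$
Then $L(W)\ge L_0(W)-CN|Wn|$. On $\mathcal R_{1/y}(U_\star)$, inequality (A3) and the bound $|\bar w_k-\sqrt q\,e|\le2y^{-1/2}$ give $y^{-1}\sum_a|W^an|\le Cy^{-1/2}$. Hence
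$$\Phi(U_\star)\le\Psi_0+Cy^{-1/2},$$
where $\Psi_0$ is the value of $\Psi(\mathcal R_{1/y}(U_\star))$ computed with $L_0$.

Sample the replicas from the Gibbs measure of $L_0$ on this set, or take a minimizer if $\beta=\infty$. They are independent of $n$ and of the $g'^\mu$ with $\mu\in A$. Let $O$ be the rotation by an angle $\vartheta$ from $e$ towards $n$. Since $Wn=o(1)$, the fields of $W$ after rotating its rows are
$$h_\mu+\sqrt q\,\vartheta\,(a_\mu+g'^\mu\cdot n)\mathbf 1,$$
up to an error of norm $C(\vartheta^2+1/y)\sqrt N+o(\sqrt N)$.

Outside $A$, expand the loss to second order. The first-order term in $g'^\mu\cdot n$ is $o(N)$, being the projection of a vector of norm $O(N)$ on an independent uniform direction. The first-order term in $a_\mu$ is at most $-c\vartheta\sqrt{qp}\,N$, by strict monotonicity and $\sum_\mu|h_\mu|^2\le CN$. The remainder is at most $C\vartheta^2N$. Choose $\vartheta=c_3\sqrt{qp}$ with $c_3$ small. Including the error in the fields, these contributions total at most $(-cqp+C/y+o(1))N$.

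On $A$, and for large $y$, each displayed field is at least $\frac12\sqrt qM\mathbf 1$ plus a term whose mean square over $A$ is w.h.p. at most $C$. By monotonicity and the Lipschitz bound, the average of $\ell_\mu-\inf\ell_\mu$ over $A$ is at most
$$\epsilon(M)=\ell_\mu\big(\tfrac14\sqrt qM\mathbf 1\big)-\inf\ell_\mu+\frac C{\sqrt qM}.$$
This tends to zero as $M\to\infty$. Fix $M$ with $\epsilon(M)\le cq/2$.

The rotation preserves $\pi$ and maps $\mathcal R_{1/y}(U_\star)$ onto $\mathcal R_{1/y}(U')$, where all rows of $U'$ equal $Oe$. The preceding estimates hold on a set of Gibbs mass $1-o(1)$. Therefore w.h.p.
$$\Phi(U')\ge\Psi_0+\tfrac12cqp-C/y-o(1)\ge\Phi(U_\star)+\tfrac14cqp$$
for large $y$.

Finally, rotating each row separately shows that $|\Phi(U)-\Phi(U_\star)|\le C|U-U_\star|$ for all $U$. Every maximizer therefore lies at a distance from $U_\star$ that is bounded below independently of $y$ and $N$. ∎

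## References

1. S. Hochreiter and J. Schmidhuber, *Flat minima*, Neural Comput. **9**, 1 (1997).
2. C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, Phys. Rev. Lett. **115**, 128101 (2015).
3. C. Baldassi, C. Borgs, J. Chayes, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, PNAS **113**, E7655 (2016).
4. C. Baldassi, F. Pittorino and R. Zecchina, PNAS **117**, 161 (2020).
5. C. Baldassi, E. M. Malatesta, M. Negri and R. Zecchina, *Wide flat minima and optimal generalization in classifying high-dimensional Gaussian mixtures*, arXiv:2010.14761.
6. F. Mignacco, F. Krzakala, Y. M. Lu, P. Urbani and L. Zdeborová, *The role of regularization in classification of high-dimensional noisy Gaussian mixture*, ICML (2020).
7. G. K. Dziugaite and D. M. Roy, *Entropy-SGD optimizes the prior of a PAC-Bayes bound*, ICML (2018).
8. K. Wen, Z. Li and T. Ma, *Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization*, NeurIPS (2023).
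9. H. Vardhan, H. Taheri and A. Mazumdar, *Flatness and generalization: learning multi-index models with homogeneous neural networks*, arXiv:2606.04429.
10. E. M. Malatesta, A. Passalacqua and R. Zecchina, *On the robustness of noisy solutions in non-convex neural networks*, arXiv:2607.27000.
11. B. L. Annesi, D. Straziota and E. M. Malatesta, *A flatness-generalization relation in the teacher-student tree-committee machine*, arXiv:2609.31101.
12. OpenAI, *The free energy of the spherical random perceptron*, preprint, github.com/openai/math (2026).
13. T. Plefka, J. Phys. A **15**, 1971 (1982).
14. E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576; *Geometry of spherical spin glasses*, arXiv:2601.15966.
15. S. Chatterjee, *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.
16. M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Springer (2011), Section 1.4.
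17. R. Eldan, *A simple approach to chaos for p-spin models*, arXiv:2004.14885.
18. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I (2001).
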